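# A Squared Logarithm Is Unavoidable in Many-Task Stochastic Bilevel Optimization Unless Tasks Are Often Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one nonconvex–strongly-convex stochastic bilevel problem, the warm-started algorithm SSGD of Huo, Liu and Su reaches $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ with $O(\epsilon^{-2})$ queries, which removes a logarithm from earlier bounds. We determine how far this gain extends to meta learning, where $\Phi$ is an average of $m$ tasks accessed by random draws. We keep their smoothness and noise assumptions for each task, fix the condition number, and assume bounded lower level solutions. A *return visit* occurs when an algorithm keeps a drawn task and evaluates its upper level loss at a further upper level point. For $m\ge\epsilon^{-5}$ and a budget of $R\le\epsilon^{-1}\log^2(1/\epsilon)$ expected return visits, we prove that the optimal dimension-free complexity over all randomized algorithms is
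$$\Theta\left(\frac{\log^2(1/\epsilon)}{\epsilon^{2}(1+\epsilon R)}\right).$$
Thus algorithms that only evaluate newly drawn tasks at the current iterate must pay a squared logarithm. The rate of SSGD is attainable exactly when $R=\Omega(\epsilon^{-1}\log^2(1/\epsilon))$. The lower bound holds even when every lower level Hessian is the identity.

**Index Terms.** Bilevel optimization, meta learning, warm start, lower bounds, multilevel Monte Carlo.

## I. Introduction

Stochastic bilevel optimization is a common model for hyperparameter optimization and meta learning. In meta learning, $m$ tasks share an upper level (UL) variable $x$, and each task has its own lower level (LL) problem:
$$\min_{x\in\mathbb R^p}\Phi(x):=\frac1m\sum_{i=1}^m\Phi_i(x),\qquad \Phi_i(x):=f_i(x,y_i^*(x)),\qquad y_i^*(x):=\arg\min_{y\in\mathbb R^q}g_i(x,y).\tag{1}$$
Here $f_i=\mathbb E_\xi F_i(\cdot\,;\xi)$ and $g_i=\mathbb E_\zeta G_i(\cdot\,;\zeta)$, and $g_i$ is strongly convex in $y$ with condition number $\kappa$. All rates below refer to the criterion $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

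For one task, BSA [2] and stocBiO [3] estimate the hypergradient with a truncated Neumann series, and stocBiO has complexity $O(\kappa^9\epsilon^{-2}\log(1/\epsilon))$. Huo, Liu and Su [1] replace the series by warm-started stochastic gradient descent (SGD). Their algorithm SSGD has complexity $O(\kappa^9\epsilon^{-2})$, as does the closely related AmIGO [4]. Grazzi, Pontil and Salzo [5] obtain $O(\epsilon^{-2})$ from a cold start when the LL solutions are bounded.

SSGD is also applied to problem (1) in the supplement of [1]. Its guarantees there depend on $m$, since stacking the LL variables divides the strong convexity constant by $m$. When $m$ is large, a sampled task is rarely drawn again, so it can be warm started only if the algorithm deliberately keeps it. Methods that maintain a state for every task [6] also have bounds that grow with $m$. The closest work to ours is that of Hu et al. [7]. Using multilevel Monte Carlo [8], [9], they obtain $\widetilde O(\epsilon^{-2})$ for any number of tasks, so logarithms reappear.

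The lower bounds we know do not decide whether these logarithms are needed. Building on the chains of [10], Arjevani et al. [11] prove $\Omega(\epsilon^{-2})$ for single level problems with bounded variance, and $\Omega(\epsilon^{-3/2})$ under mean-squared smoothness. Chen, Ji and Zhang [12] prove $\Omega(\kappa^4\epsilon^{-2})$ for bilevel problems with stochastic Hessian vector products. The bounds of order $\epsilon^{-3}$ in [13], [14] concern oracles that return only gradients.

In this paper we show that the answer depends on how often tasks are revisited. The main contributions are:

1. We prove the lower bound $\Omega(\epsilon^{-2}\log^2(1/\epsilon)/(1+\epsilon R))$ for all randomized algorithms with $R\le\epsilon^{-1}\log^2(1/\epsilon)$ expected return visits, when $m\ge\epsilon^{-5}$. Every sample function in the construction is smooth.
2. We give an algorithm that matches this bound for fixed $\kappa$ and bounded LL solutions.
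3. With enough return visits, the same algorithm attains the SSGD bound $O(\kappa^9\epsilon^{-2})$ for any number of tasks. This removes the logarithms of [7] in our setting.

Section II gives the setting and two estimation methods. Section III presents the algorithm, Section IV the main results, and Section V the hard problems. Section VI concludes. Proofs are in the supplementary material.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ is the natural logarithm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Table I.** Complexity of finding an $\epsilon$-stationary point. $Q\ge1$ is any power of two.

| Result | Tasks | Return visits | Complexity |
|---|---|---|---|
| SSGD [1] | one | $O(\kappa^3\epsilon^{-1})$ | $O(\kappa^9\epsilon^{-2})$ |
| Hu et al. [7] | any number | $0$ | $\widetilde O(\epsilon^{-2})$ |
| **Theorem 1** | $m\ge\epsilon^{-5}$ | $R\le\epsilon^{-1}\log^2(1/\epsilon)$ | $\Omega\big(\epsilon^{-2}\log^2(1/\epsilon)/(1+\epsilon R)\big)$ |
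| **Theorem 2** | any number | $O(\kappa^3(Q-1)\epsilon^{-1})$ | $O\big(\kappa^9\epsilon^{-2}(1+\log^2(2\kappa/\epsilon)/Q)\big)$ |

## II. Analysis

### A. Preliminaries

The first two assumptions are those of [1], imposed on each task, with the Lipschitz and variance constants set to one.

**Assumption 1.** For all tasks and samples, $G_i$ is twice differentiable and $(1/\kappa)$-strongly convex in $y$, where $\kappa\ge1$. The maps $F_i$, $\nabla F_i$, $\nabla G_i$, $\nabla_x\nabla_yG_i$ and $\nabla_y^2G_i$ are $1$-Lipschitz in $(x,y)$.

**Assumption 2.** For each task, these four stochastic derivatives are unbiased and have variance at most $1$.

**Assumption 3.** $\Phi(0)-\inf\Phi\le1$, and $\|y_i^*(x)\|\le1$ for all $i$ and $x$.

The bound on $y_i^*$ is not assumed in [1]. It permits cold starts, as in [5], and it only strengthens a lower bound. The following fact is standard [2].

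**Proposition 1.** Under Assumption 1, $\|\nabla\Phi_i\|\le2\kappa$, and $\nabla\Phi_i$ is Lipschitz with constant $L_\Phi:=6\kappa^3$.

**Definition 1.** A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

**Definition 2.** An algorithm accesses a sequence of independent uniform draws from $\{1,\dots,m\}$ through queries. A *query* names a draw, a sample for that draw, and a point $(x,y)$. Both the draw and the sample may be new or previously used. A UL query returns $F_i$ and $\nabla F_i$. An LL query returns $G_i$, $\nabla G_i$ and $\nabla^2G_i$. Both also return the index $i$. The *complexity* is the expected number of queries.

Algorithms may be randomized and have unlimited memory. Our own algorithm needs only one gradient, Jacobian vector product or Hessian vector product per query, as in [1].

**Definition 3.** The *visits* to a draw are the distinct values of $x$ in the UL queries to it. Each visit to a draw after its first is a *return visit*.

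A visit may contain any number of queries with different $y$, and LL queries never count as visits. Consider an SGD type method that draws new tasks in each iteration and evaluates them at the current iterate. It makes no return visits, even if it uses momentum, or stores the state of every task and warm starts whenever an index happens to recur. Keeping one draw for $K$ iterations makes up to $K-1$ return visits.

### B. Two Hypergradient Estimation Methods

**SGD-based Estimation from a cold start.** We use the estimator of [1] with decreasing step sizes $\beta_t=\kappa/(t+\kappa)$; see also [5]. Fix a task $i$, a point $x$ and an integer $n\ge1$. Starting from $y^0=v^0=0$, run the following two loops in turn for $t=1,\dots,n$, with a new sample in every evaluation:
$$y^t=y^{t-1}-\beta_t\nabla_yG_i(x,y^{t-1}),\qquad v^t=v^{t-1}-\beta_t\big(\nabla_y^2G_i(x,y^n)v^{t-1}-\nabla_yF_i(x,y^n)\big).$$
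Let $h_n(i,x)$ be the average of $n$ new evaluations of $\nabla_xF_i(x,y^n)-\nabla_x\nabla_yG_i(x,y^n)v^n$. This takes $5n$ queries and one visit.

**Proposition 2.** Under Assumptions 1–3, $\mathbb E\|h_n(i,x)-\nabla\Phi_i(x)\|^2\le81\kappa^6/n$.

**Multilevel Estimation.** To average over tasks we use multilevel Monte Carlo [8], with SGD runs as levels [7], [9]. We allocate the levels so that the number of draws carries no logarithm.

**Proposition 3.** Let $X_1,\dots,X_m$ be vectors with variance at most $A$ under a uniform index. Suppose that, for each $n$, at most $10n$ queries to task $i$ give an estimate $\hat X_n(i)$ with $\mathbb E\|\hat X_n(i)-X_i\|^2\le B/n$. Let $A\le B$, $0<\delta\le B$ and $\gamma=1+A/\delta$. Then a combination $\mathrm{ML}(\hat X,A,\delta)$ of such estimates approximates $\frac1m\sum_iX_i$ with mean squared error at most $\delta$. It uses $O(\gamma)$ new draws and $O((B/\delta)\log^2(2\gamma))$ queries.

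## III. Algorithm

Algorithm 1 estimates the full hypergradient once every $Q$ iterations. In between, it estimates differences of hypergradients along a binary tree, an idea taken from nested and tree-based variance reduction [15], [16]. Most differences involve nearby points. They therefore vary little across tasks and need few levels.

> **Algorithm 1.** Multilevel SGD with period $Q=2^J$
>
> **Require:** $\alpha=1/(2L_\Phi)$, $K=\lceil48\kappa^3/\epsilon\rceil$, $B=324\kappa^6$, $x^0=0$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $Q$ divides $k$, set $h^k=\mathrm{ML}(\hat X,B,\epsilon/40)$ with $\hat X_n(i)=h_n(i,x^k)$.
> 2. Otherwise let $2^j$ be the largest power of two dividing $k$, and put
> $$k'=k-2^j,\qquad \tau_j=\min\{j+1,J-j\},\qquad A_k=\min\{L_\Phi^2\|x^k-x^{k'}\|^2,B\}.$$
> Set $h^k=h^{k'}+\mathrm{ML}(\hat X,A_k,\epsilon/(40\tau_j^4))$ with $\hat X_n(i)=h_n(i,x^k)-h_n(i,x^{k'})$.
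> 3. Set $x^{k+1}=x^k-\alpha h^k$.
>
> **Output:** a uniformly random point among $x^0,\dots,x^{K-1}$.

**Remark 1.** Only step 2 makes return visits, at most one per draw. For $Q=1$ this step never runs, and the method is a large-batch relative of [7]. For $Q>1$ it uses variance reduction across tasks, so it is not a simple SGD type algorithm in the sense of [1].

## IV. Theoretical Results

We first state the lower bound.

**Theorem 1.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let
$$0<\epsilon\le\epsilon_0,\qquad m\ge\epsilon^{-5},\qquad 0\le R\le\epsilon^{-1}\log^2(1/\epsilon).$$
There is a family of $m$-task problems satisfying Assumptions 1–3 with $\kappa=1$, in dimensions $p=O(\epsilon^{-1}\log(1/\epsilon))$ and $q=O(\log(1/\epsilon))$, for which the following holds. If an algorithm finds an $\epsilon$-stationary point of every problem in the family with at most $R$ expected return visits, then its complexity on one of them is at least
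$$\frac{c\,\log^2(1/\epsilon)}{\epsilon^{2}(1+\epsilon R)}.$$

In this family the LL Hessian is the identity and the LL problem does not depend on $x$. The logarithm is therefore unrelated to the Neumann series, and no better linear solver can remove it. Keeping a fixed number of tasks warm for $O(1/\epsilon)$ iterations cannot remove it either, since then $\epsilon R=O(1)$. This is consistent with [1], whose theorems concern one task.

The next theorem gives the matching upper bound.

**Theorem 2.** Suppose Assumptions 1–3 hold. For every $m$, every $0<\epsilon\le1$ and every power of two $Q\ge1$, Algorithm 1 returns an $\epsilon$-stationary point. It makes $O(\kappa^3(Q-1)/\epsilon)$ return visits in expectation, and its complexity is
$$O\left(\frac{\kappa^9}{\epsilon^2}\Big(1+\frac{\log^2(2\kappa/\epsilon)}{Q}\Big)\right).$$

Given $R$, take the largest $Q$ for which this bound on return visits is at most $R$. For fixed $\kappa$ we then have $Q=\Omega(1+\epsilon R)$. Since problems with $\kappa=1$ satisfy Assumption 1 for every larger $\kappa$, we obtain the following.

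**Corollary 1.** Fix $\kappa\ge1$, and let $\epsilon,m,R$ be as in Theorem 1. Under Assumptions 1–3, the optimal complexity with at most $R$ expected return visits, in the worst case over problems and dimensions, is
$$\Theta\left(\frac{\log^2(1/\epsilon)}{\epsilon^{2}(1+\epsilon R)}\right).$$
In particular, it is $O(\epsilon^{-2})$ if and only if $R=\Omega(\epsilon^{-1}\log^2(1/\epsilon))$.

## V. Synthetic Bilevel Optimization Problems

We now construct the family in Theorem 1. Its stationary points encode $T$ unknown vectors, called *keys*. The signal that leads to the keys is split among $L\asymp\log(1/\epsilon)$ nested regions around each task's LL solution.

### A. A Chain of Keys

Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. On any Euclidean space put $\chi(v)=\psi(\|v\|)$. Its first two derivatives are bounded independently of the dimension. Let
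$$C_0=1+2\max|\psi'|,\qquad b=(C_0+2)^2,\qquad \pi(v)=\chi(v/b)\,v.$$
Then $\pi(v)=v$ for $\|v\|\le b$, $\pi(v)=0$ for $\|v\|\ge2b$, and $\|D\pi\|\le C_0$.

Let $\Lambda(v)=\|v\|^2/2$ for $\|v\|\le b$ and $\Lambda(v)=b\|v\|-b^2/2$ otherwise. Its gradient is the projection onto the ball of radius $b$. Fix also a smooth nondecreasing function $r$ on $[0,\infty)$ that vanishes near $0$, is constant on $[1/5,\infty)$, and has $r'\ge1$ on $[1/20,1/10]$.

Let $\mathcal U$ be a maximal subset of the unit ball of $\mathbb R^d$ with pairwise distances at least $1/2$. Comparing volumes gives $|\mathcal U|\ge2^d$. For $T\le2^d$, fix distinct *sites* $o_1,\dots,o_T\in10b\,\mathcal U$. The closed balls of radius $2b$ around the sites are disjoint and lie within distance $12b$ of the origin.

For keys $u=(u_1,\dots,u_T)\in\mathcal U^T$ and variables $w,z_1,\dots,z_T\in\mathbb R^d$, define
$$\eta_t=1-\chi(20(z_t-u_t)),\qquad \Gamma_t=\chi\big(5(\eta_1,\dots,\eta_{t-1},1-\eta_t)\big),\qquad P(z)=\sum_{t=1}^T\Gamma_t\,(o_t+\pi(z_t)),$$
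$$V_u(w,z)=\Lambda(w-P(z))+\sum_{t=1}^T\big[\Lambda(z_t)+\lambda\, r(\|z_t-u_t\|)\big],$$
$$H_u(w)=-\sum_{t=1}^T\langle u_t,\pi(w-o_t)\rangle,\qquad \Psi_u=V_u+H_u.$$
The absolute constant $\lambda$ is fixed in Lemma 1. The function $H_u$ is linear in $u$, and we use the same formula for any $u\in(\mathbb R^d)^T$.

If $t$ is the first index with $z_t$ far from $u_t$, then $V_u$ pulls $w$ to $o_t+z_t$. There $H_u$ pushes $w$, and with it $z_t$, toward the key. Smooth gates such as $\Gamma_t$ also appear in [11]. The difference here is that all the guidance sits in $H_u$, on a small ball in one fixed subspace. This allows smooth task noise to mask it.

### B. The Tasks

Let $\rho\in[1,\epsilon^{-1/4}]$ be a parameter, and let $c_0\le1$ be an absolute constant fixed in Lemma 2. Put
$$s=\frac{c_0}{40\rho\sqrt\epsilon},\qquad T=\lfloor\rho s^2\rfloor,\qquad d=\lceil10\log(1/\epsilon)\rceil,\qquad a_l=12b\cdot64^{L-l}\quad(1\le l\le L),\tag{2}$$
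where $L$ is the largest integer with $17a_1\le s$. For sufficiently small $\epsilon$, uniformly in $\rho$,
$$c\log(1/\epsilon)\le L\le1/\epsilon,\qquad 1\le\rho s^2/2\le T\le1/\epsilon\le2^d.$$

A task is specified by a triple $(W,Y,Z)$, with $W_1,\dots,W_L\in\mathbb R^d$, $Y_1,\dots,Y_T\in\mathbb R^d$ and $Z_1,\dots,Z_L\in\mathbb R^{d+1}$. The triple is *admissible* if all these vectors have norm at most $2$. Define
$$\theta_l=\sum_{k\le l}8a_kW_k,\qquad \chi_l(w,y)=\chi\big((w,y-\theta_l)/a_l\big),$$
$$U(w,z,y)=V_u(w,z)+\sum_{l=1}^L\chi_l(w,y)\Big[\frac1LH_{u+\rho Y}(w)+\rho a_l\langle Z_l,(w,a_l)\rangle\Big].\tag{3}$$
We call the $l$th summand *layer $l$*. With $p=(T+1)d$ and $q=d$, the task is
$$F(x,y)=\frac{c_0}{\rho s^2}U(sx,sy),\qquad G(x,y;\zeta)=\frac12\Big\|y-\frac\zeta s\Big\|^2,\qquad \zeta\sim\mathcal N(\theta_L,s^2I/d).\tag{4}$$

A problem in the family is given by keys $u$ and $\lfloor m/2\rfloor$ admissible triples. Each triple contributes the pair of tasks $(W,Y,Z)$ and $(W,-Y,-Z)$. If $m$ is odd, we add the task $(0,0,0)$.

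The squared logarithm arises as follows. Locating layer $l$ takes about $s^2/a_l^2$ LL samples. The layer then shows a signal of size $1/L$ in noise of size $\rho a_l$. At every depth, the squared signal-to-noise ratio per sample is therefore about $(\rho sL)^{-2}\asymp\epsilon/L^2$. A return visit can cancel $Z_l$, and the noise $Y$ limits what it reveals.

## VI. Conclusion

For fixed condition number, bounded LL solutions and $m\ge\epsilon^{-5}$ tasks, we have found the exact order of the trade-off between queries and return visits, up to the point where the rate of SSGD is recovered. Without return visits, the optimal complexity is $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$. We have not determined the optimal dependence on $\kappa$, the smallest $m$ for which the lower bound holds, or the complexity for larger $R$.

# Supplementary Material

## Appendix A. Proof of Theorem 1

### A. Proof of Supporting Lemmas

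We say that $z$ *hits* key $t$ if $\|z_t-u_t\|\le1/5$.

**Lemma 1.** For a suitable absolute constant $\lambda$, the following hold.

(a) $\nabla V_u$ is $C$-Lipschitz, $\|\nabla V_u\|\le C\sqrt T$, and $\Psi_u(0)-\inf\Psi_u\le CT$.

(b) If $\|\nabla\Psi_u(w,z)\|\le1/20$, then $\|z_t-u_t\|<1/20$ for every $t$.

(c) The value and gradient of $V_u$ at a given point depend only on which keys it hits and on their values.

*Proof.* (a) Each $\eta_t$ depends only on $z_t$. Hence the map $z\mapsto\eta=(\eta_1,\dots,\eta_T)$ satisfies
$$\|D\eta[h]\|\le C\|h\|,\qquad \|D^2\eta[h,h']\|\le C\Big(\sum_t\|h_t\|^2\|h_t'\|^2\Big)^{1/2}\le C\|h\|\|h'\|.$$
So the first two derivatives of each $\Gamma_t$ are bounded by $C$. On the support of $\Gamma_t$ we have $\eta_t\ge3/5$ and $\eta_j\le2/5$ for $j<t$. These supports are therefore disjoint, and $P$, $DP$ and $D^2P$ are bounded by an absolute constant $C_P$. Set $\lambda=1+b(1+C_P)$.

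Since $\nabla\Lambda$ is bounded by $b$ and is $1$-Lipschitz, the gradient of $\Lambda(w-P(z))$ is bounded by $C$ and is $C$-Lipschitz. The same holds for each of the other $T$ summands of $V_u$, and these act on separate blocks. This gives the first two claims. The third follows from $V_u\ge0$, $V_u(0)\le CT$ and $|H_u|\le2b$.

(b) Suppose $\|z_t-u_t\|\in[1/20,1/10]$ for some $t$. The term $\lambda r$ contributes a vector of norm at least $\lambda$ to $\nabla_{z_t}\Psi_u$, while the other terms contribute at most $b(1+C_P)$. Then $\|\nabla\Psi_u\|\ge1$, which is excluded.

Thus, if the conclusion fails, there is a first $t$ with $\|z_t-u_t\|>1/10$, and $\|z_j-u_j\|<1/20$ for all $j<t$. Near $z$ we then have $P=o_t+\pi(z_t)$. With $\omega=\nabla\Lambda(w-P(z))$,
$$\nabla_w\Psi_u=\omega+\nabla H_u(w),\qquad \nabla_{z_t}\Psi_u=-D\pi(z_t)^\top\omega+\nabla\Lambda(z_t)+\beta(z_t-u_t)\tag{5}$$
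for some $\beta\ge0$. Since $\|\nabla H_u\|\le C_0$, the first equation gives $\|\omega\|\le C_0+1<b$. Hence $\omega=w-P(z)$.

If $\beta>0$, then $\|z_t\|\le6/5$. If $\beta=0$, the second equation gives $\|\nabla\Lambda(z_t)\|\le C_0^2+C_0+1<b$. In both cases $\|z_t\|\le C_0^2+C_0+1$. It follows that $\pi(z_t)=\nabla\Lambda(z_t)=z_t$ and $D\pi(z_t)=I$. Also $\|w-o_t\|\le C_0^2+2C_0+2<b$, so $\nabla H_u(w)=-u_t$.

Adding the equations in (5) now gives
$$\nabla_w\Psi_u+\nabla_{z_t}\Psi_u=(1+\beta)(z_t-u_t).$$
Therefore $\|\nabla\Psi_u\|>1/(10\sqrt2)>1/20$, a contradiction.

(c) If key $t$ is not hit, then near the point $\eta_t=1$ and $r(\|z_t-u_t\|)=r(1/5)$. The key enters $V_u$ nowhere else. ∎

**Lemma 2.** For a sufficiently small absolute constant $c_0$, every problem of Section V satisfies Assumptions 1–3 with $\kappa=1$, and
$$\nabla\Phi(x)=40\sqrt\epsilon\,\nabla\Psi_u(sx).\tag{6}$$

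*Proof.* Admissibility gives $\|\theta_{l+1}-\theta_l\|\le16a_{l+1}=a_l/4$. Hence $\|\theta_L-\theta_l\|\le a_l/3$ and $\|\theta_L\|\le17a_1\le s$. The LL solution is $\theta_L/s$, its Hessian is $I$, and its gradient noise has variance $1$. All LL conditions follow.

The support of $\chi_{l+1}$ lies in the open ball of radius $a_l$ around $(0,\theta_l)$. Therefore the shells
$$\{a_l\le\|(w,y-\theta_l)\|\le2a_l\},\qquad l=1,\dots,L,$$
are disjoint. By the product rule, the function $\chi_l\,a_l\langle Z_l,(w,a_l)\rangle$ has gradient at most $Ca_l$ and Hessian at most $C$. Outside its shell it is locally affine. The sum of these functions over $l$ thus has gradient at most $Ca_1$ and Hessian at most $C$, with no factor $L$.

The term $\frac1L\sum_l\chi_lH_{u+\rho Y}$ is an average of functions whose first two derivatives are at most $C\rho$. By Lemma 1(a), $\nabla U$ is $C\rho$-Lipschitz and $\|\nabla U\|\le C(\sqrt T+\rho a_1)\le C\rho s$. So $F$ and $\nabla F$ are $Cc_0$-Lipschitz, where $C$ does not depend on $c_0$.

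On the support of $H_{u+\rho Y}$ we have $\|w\|\le a_L$, which gives $\chi_l(w,\theta_L)=1$ for all $l$. Thus $U(w,z,\theta_L)-\Psi_u(w,z)$ is linear in $(Y,Z)$ and cancels within each pair of tasks. Consequently
$$\Phi(x)=\frac{c_0}{\rho s^2}\Psi_u(sx).$$
This gives (6) and $\Phi(0)-\inf\Phi\le Cc_0$. Choose $c_0\le1/C$. ∎

The next lemma is a standard calculation for adaptive Gaussian measurements.

**Lemma 3.** A deterministic procedure makes a bounded number of observations $\langle v_k,X\rangle$, where each $v_k$ is a function of the earlier observations. Let $\Pi$ be the orthogonal projection onto the span of the $v_k$. The Kullback–Leibler (KL) divergence of the observations under $X\sim\mathcal N(\mu,I)$ from those under $X\sim\mathcal N(0,I)$ equals $\frac12\mathbb E_\mu\|\Pi\mu\|^2$.

*Proof.* Replace $v_k$ by its normalized component $e_k$ orthogonal to $v_1,\dots,v_{k-1}$, with $e_k=0$ if this component vanishes. The two observation sequences determine each other.

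By induction, given the past, the component of $X-\mu$ orthogonal to $e_1,\dots,e_{k-1}$ is standard Gaussian on that subspace. For $e_k\ne0$, the next observation therefore has conditional law $\mathcal N(\langle e_k,\mu\rangle,1)$, compared with $\mathcal N(0,1)$ under mean zero. The chain rule gives the divergence $\frac12\mathbb E_\mu\sum_k\langle e_k,\mu\rangle^2$. ∎

We also use the following bounds for $W\sim\mathcal N(0,I_n/n)$ and any fixed $v$:
$$\mathbb P(\|W\|>2)\le e^{-n/2},\qquad \mathbb P(\|W-v\|^2\le1/8)\le e^{-n/2}.\tag{7}$$
They follow from the chi-square Chernoff bound $(te^{1-t})^{n/2}$ at $t=4$ and $t=1/8$. The second also uses the fact that, among balls of a given radius, the centered one has the largest Gaussian measure.

### B. Proof of Theorem 1

We choose $\rho$ at the end, as a function of $\epsilon$ and $R$. No constant below depends on it. Let $\bar N$ be the supremum of the algorithm's complexity over the family. If $8\bar N>\epsilon^{-9/4}$, the theorem holds. Otherwise put $N=\lfloor8\bar N\rfloor\le\epsilon^{-9/4}$.

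**Step 1: The algorithm must recover the keys.** Stop the algorithm, with an arbitrary output, if it is about to exceed $N$ queries or $8R$ return visits. These limits then hold for every sequence of answers. Write its output as $s\bar x=(w,z)$, and let $\hat u_t$ be a point of $\mathcal U$ nearest to $z_t$. We call $\{\hat u=u\}$ *success*.

By Markov's inequality, the original algorithm exceeds each limit with probability at most $1/8$. It has $\|\nabla\Phi(\bar x)\|>2\sqrt\epsilon$ with probability at most $1/4$. By (6) and Lemma 1(b), success has probability at least $1/2$ on every problem.

From now on we use the rescaled coordinates of (3). A UL answer is the value and gradient of $U$, and an LL answer is determined by the query and its sample $\zeta$. We number the draws, and the LL samples of each draw, in order of first use.

**Step 2: Passing to independent Gaussian tasks.** Choose $u$ uniformly from $\mathcal U^T$. Choose every vector of every triple independently from $\mathcal N(0,I_n/n)$, where $n$ is its dimension, conditioned on having norm at most $2$.

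Except with probability $N^2/m$, the first $N$ draws belong to different pairs and avoid the unpaired task. Given any such indices, the drawn triples are independent and have the stated law, by symmetry. By (7), removing the conditioning changes their joint law by at most $N(2L+T)e^{-d/2}$ in total variation.

At this cost, we may give each draw its own unconditioned Gaussian triple and answer by the formulas (3) and (4). The task indices and the algorithm's random bits are now independent of all other variables. We fix them without lowering the success probability, so the algorithm is deterministic.

**Step 3: Deep layers cannot be found early.** Put
$$\nu_l=\frac{s^2}{64a_l^2}.$$
Call layer $l$ of a draw *open* once that draw has supplied at least $\nu_l$ distinct LL samples, and *closed* before that. Let $\mathbb P_1$ be the experiment in which closed layers are omitted from (3) when answering. It agrees with the experiment of Step 2 until some UL query has $\|y-\theta_l\|\le2a_l$ for a closed layer $l$ of the queried draw.

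To bound the probability of this event under $\mathbb P_1$, fix a query number $k$, a draw $j$, a layer $l$ and a count $n<\nu_l$. Let $\mathcal G$ be generated by:

- the keys, and all vectors and samples of the other draws;
- all vectors of draw $j$ except $W_l$;
- the first $n$ LL samples of draw $j$.

While draw $j$ has supplied at most $n$ samples, its open layers have index below $l$, and their centers do not involve $W_l$. Consider the event that query $k$ is a UL query to draw $j$, made when this draw has supplied exactly $n$ samples. This event, and the query point on it, are therefore $\mathcal G$-measurable.

Up to a known offset, the $n$ samples are observations of $8a_lW_l$ with independent noise $\mathcal N(0,s^2I/d)$. Given $\mathcal G$, the center $\theta_l$ is thus Gaussian with covariance $\sigma^2I/d$, where
$$\sigma^2=\Big(\frac1{64a_l^2}+\frac n{s^2}\Big)^{-1}\ge32a_l^2.$$
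By (7), the conditional probability that $\|y-\theta_l\|\le2a_l$ is at most $e^{-d/2}$. For fixed $k$ and $l$, the events indexed by $(j,n)$ are disjoint. Summing over $k$ and $l$ gives a total of at most $NLe^{-d/2}$. Hence, for small $\epsilon$,
$$\mathbb P_1(\text{success})\ge\frac12-\frac{N^2}m-N(3L+T)e^{-d/2}\ge\frac12-\epsilon^{1/2}-4\epsilon^{7/4}\ge\frac14.\tag{8}$$

**Step 4: Without the signal, the keys must be guessed.** Define $\mathbb P_0$ like $\mathbb P_1$, but with $H_{\rho Y}$ in place of $H_{u+\rho Y}$. The keys now affect the answers only through $V_u$.

Fix all variables except $u$. For each $t$, record the first UL query that hits key $t$, or $\infty$ if there is none. There are at most $(N+1)^T$ possible records.

Two key vectors with the same record produce the same run. Indeed, suppose their queries agree up to and including query $k$. Each key hit so far is the unique point of $\mathcal U$ within $1/5$ of the block that first hit it, so it has the same value in both runs. By Lemma 1(c), the $k$th answers agree, and then so do the next queries.

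Thus there are at most $(N+1)^T$ outputs $\hat u$, each correct for only one key vector. Since $N+1\le2^{d/2}$ for small $\epsilon$,
$$\mathbb P_0(\text{success})\le\frac{(N+1)^T}{|\mathcal U|^T}\le2^{-dT/2}.\tag{9}$$

**Step 5: The signal carries little information.** Condition on the keys, the centers and the LL samples, which have the same joint law in both experiments. Let $X$ collect, for each of the $N$ draws, the vectors
$$\sqrt d\,(Y_t+u_t/\rho)\quad(t\le T),\qquad \sqrt{d+1}\,Z_l\quad(l\le L).$$
Under $\mathbb P_1$ we have $X\sim\mathcal N(\mu,I)$, where $\mu$ has the blocks $\sqrt d\,u_t/\rho$ and is zero in the $Z$ blocks. By (3), each UL answer is a known vector plus linear measurements of $X$. Replacing $\mu$ by $0$ gives exactly $\mathbb P_0$, so Lemma 3 applies.

For a completed run, $\|\Pi\mu\|\le\|\mu'\|$ for any $\mu'$ that agrees with $\mu$ on all measurements made. We construct $\mu'$ draw by draw. Blocks not specified below are zero.

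*A draw with exactly one visit.* Let $w^\circ$ be the $w$-part of the visited point, and let $n$ be the final number of LL samples of the draw. For each layer that is open at the end, put $\sqrt{d+1}\,\Delta_l$ in the $Z_l$ block, where
$$\Delta_l=\frac1{\rho La_l}\left(\nabla H_u(w^\circ),\ \frac{H_u(w^\circ)-\langle w^\circ,\nabla H_u(w^\circ)\rangle}{a_l}\right).$$
The affine function $w\mapsto\rho a_l\langle\Delta_l,(w,a_l)\rangle$ has the same value and gradient at $w^\circ$ as $H_u/L$. So it reproduces the contribution of $\mu$ to every answer from this draw, for every $y$.

Since $H_u$ is supported in $\|w\|\le12b$, we have $\|\Delta_l\|\le C/(\rho La_l)$. The thresholds $\nu_l$ grow by the factor $64^2$, so $\sum_{l:\nu_l\le n}\nu_l\le2n$. The contribution of this draw to $\|\mu'\|^2$ is therefore at most
$$\frac{Cd}{\rho^2L^2}\sum_{l:\nu_l\le n}\frac1{a_l^2}\le\frac{Cd\,n}{(\rho sL)^2}.$$

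*A draw with $k\ge2$ visits.* Keep the block $\sqrt d\,u_t/\rho$ whenever some visited $w$ is within $2b$ of $o_t$. There are at most $k$ such indices, and the other $Y$ blocks enter no measurement. This draw contributes at most $kd/\rho^2\le2(k-1)d/\rho^2$.

There are at most $N$ LL samples and $8R$ return visits in total. Since $(\rho s)^{-2}=1600\epsilon/c_0^2$, Lemma 3 gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cd\Big(\frac{\epsilon N}{L^2}+\frac R{\rho^2}\Big)\tag{10}$$
for the joint law of the keys and the answers.

**Step 6: Conclusion.** For any event $S$, the data processing inequality gives
$$\mathbb P_1(S)\log\frac1{\mathbb P_0(S)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2.$$
By (8) and (9), the divergence is at least $(dT/8-1)\log2\ge cdT$. Also $T\ge\rho s^2/2\ge c/(\rho\epsilon)$. With (10), this yields an absolute constant $c_1>0$ such that
$$\frac{c_1}{\rho\epsilon}\le\frac{\epsilon N}{L^2}+\frac R{\rho^2}.$$

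Choose $\rho=1+2\epsilon R/c_1$. Since $\epsilon R\le\log^2(1/\epsilon)$, this is at most $\epsilon^{-1/4}$ for small $\epsilon$, as required. The last term above is then at most $c_1/(2\rho\epsilon)$. Therefore
$$8\bar N\ge N\ge\frac{c_1L^2}{2\rho\epsilon^2}\ge\frac{c\,\log^2(1/\epsilon)}{\epsilon^2(1+\epsilon R)}.$$
This proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### A. Proof of Proposition 1

Put $v(x,y)=[\nabla_y^2g_i]^{-1}\nabla_yf_i$ and $\bar h(x,y)=\nabla_xf_i-\nabla_x\nabla_yg_i\,v(x,y)$. The implicit function theorem gives $\nabla\Phi_i(x)=\bar h(x,y_i^*(x))$ and shows that $y_i^*$ is $\kappa$-Lipschitz.

We have $\|v\|\le\kappa$. The identity $M_1^{-1}-M_2^{-1}=M_1^{-1}(M_2-M_1)M_2^{-1}$ shows that $v$ is $(\kappa^2+\kappa)$-Lipschitz. Hence $\|\bar h\|\le2\kappa$, and $\bar h$ is Lipschitz with constant $1+2\kappa+\kappa^2\le4\kappa^2$. Finally, $4\kappa^2\sqrt{1+\kappa^2}\le6\kappa^3$. ∎

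### B. Proof of Proposition 2

In both loops, the mean update contracts the distance to the solution by the factor
$$1-\frac{\beta_t}\kappa=\frac{t+\kappa-1}{t+\kappa}.$$
If the noise has conditional variance at most $\sigma^2$, the mean squared error $e_t$ therefore satisfies
$$(t+\kappa)^2e_t\le(t+\kappa-1)^2e_{t-1}+\kappa^2\sigma^2.$$
Summing gives $e_n\le\kappa^2(e_0+\sigma^2)/n$.

In the first loop $e_0\le1$ and $\sigma^2=1$, so $\mathbb E\|y^n-y_i^*(x)\|^2\le2\kappa^2/n$. In the second loop, induction gives $\|v^t\|\le(1-\beta_t/\kappa)\kappa+\beta_t=\kappa$, as in Lemma 2 of [1]. Thus $e_0\le\kappa^2$ and $\sigma^2\le2\kappa^2$, so $\mathbb E\|v^n-v(x,y^n)\|^2\le3\kappa^4/n$.

The final average has conditional variance at most $2\kappa^2/n$. By the Lipschitz bound on $\bar h$ and Minkowski's inequality, the root mean squared error is at most $(4\sqrt2+\sqrt3+\sqrt2)\kappa^3/\sqrt n\le9\kappa^3/\sqrt n$. ∎

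### C. Proof of Proposition 3

Let $\ell=\lceil\log_2(2\gamma)\rceil$. For $0\le l\le\ell$ put
$$n_l=2^l\Big\lceil\frac B{\gamma\delta}\Big\rceil,\qquad \omega_l=\frac1{\ell+1}+2^{-l/2},\qquad M_l=\Big\lceil\frac{60\gamma}{2^l\omega_l}\Big\rceil.$$
For one draw $i$, let $D_0=\hat X_{n_0}(i)$ and $D_l=\hat X_{n_l}(i)-\hat X_{n_{l-1}}(i)$ for $l\ge1$. The estimator averages $D_l$ over $M_l$ new draws, independently for each $l$, and adds the averages.

The means telescope, so the squared bias is at most $B/n_\ell\le2^{-\ell}\gamma\delta\le\delta/2$. The variance of $D_0$ is at most $2A+2B/n_0$, and that of $D_l$ is at most $2B/n_l+2B/n_{l-1}$. In all cases it is at most $6\cdot2^{-l}\gamma\delta$. Since $\sum_l\omega_l\le5$, the total variance is at most $\sum_l\delta\omega_l/10\le\delta/2$.

The quantities rounded up in $n_l$ and $M_l$ are at least $1/2$, so rounding at most doubles them. From $\omega_l\ge2^{-l/2}$ we get $\sum_lM_l=O(\gamma)$. From $\omega_l\ge1/(\ell+1)$ we get $\sum_lM_ln_l=O((\ell+1)^2B/\delta)$. ∎

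### D. Proof of Theorem 2

By Propositions 1 and 2, every call to $\mathrm{ML}$ satisfies the hypotheses of Proposition 3, conditionally on the past.

*Accuracy.* Iterating $k\mapsto k'$ reaches a multiple of $Q$ and uses each $j<J$ at most once. The exact differences telescope, and $\sum_j\tau_j^{-2}\le2\sum_{n\ge1}n^{-2}<3.3$. Minkowski's inequality gives
$$\mathbb E\|h^k-\nabla\Phi(x^k)\|^2\le\frac\epsilon{40}(1+3.3)^2\le\frac\epsilon2.$$
Smoothness and $\alpha L_\Phi=1/2$ imply
$$\Phi(x^{k+1})\le\Phi(x^k)-\frac\alpha2\|\nabla\Phi(x^k)\|^2-\frac\alpha4\|h^k\|^2+\frac\alpha2\|h^k-\nabla\Phi(x^k)\|^2.$$
Summing and using Assumption 3, we obtain
$$\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla\Phi(x^k)\|^2+\frac12\|h^k\|^2\Big]\le\frac2{\alpha K}+\frac\epsilon2\le\epsilon.\tag{11}$$
So the output is $\epsilon$-stationary.

*Return visits.* Let $\mathcal K_j$ be the set of iterations that run step 2 with exponent $j$. Then $|\mathcal K_j|\le2^{-j}K$, and the intervals $[k',k)$ for $k\in\mathcal K_j$ are disjoint. By the Cauchy–Schwarz inequality,
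$$A_k\le2^{j-2}\sum_{k'\le t<k}\|h^t\|^2.$$
Thus (11) gives $\sum_{k\in\mathcal K_j}\mathbb EA_k\le2^jK\epsilon$. The parameter of Proposition 3 at iteration $k$ is $\gamma_k=1+40\tau_j^4A_k/\epsilon$, so
$$\sum_{k\in\mathcal K_j}\mathbb E\gamma_k\le41\tau_j^42^jK.\tag{12}$$
Each draw in step 2 has at most one return visit. Their expected number is therefore
$$O\Big(K\sum_{j<J}(J-j)^42^j\Big)=O(K(Q-1)).$$

*Queries.* For $\gamma\ge1$ we have $\log^2(2\gamma)\le C\gamma^{1/4}$. Hölder's inequality and (12) give
$$\sum_{k\in\mathcal K_j}\mathbb E\log^2(2\gamma_k)\le C(2^{-j}K)^{3/4}(\tau_j^42^jK)^{1/4}=C\tau_j2^{-j/2}K.$$
By Proposition 3, the expected total cost of step 2 is
$$O\Big(\frac{BK}\epsilon\sum_{j\ge0}(j+1)^52^{-j/2}\Big)=O(\kappa^9\epsilon^{-2}).$$
Step 1 runs at most $1+K/Q$ times, each at cost $O(\kappa^6\epsilon^{-1}\log^2(2\kappa/\epsilon))$. Since $\log^2(2\kappa/\epsilon)=O(K)$, adding the two costs proves the stated complexity. ∎
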